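# A Sharp Log-Squared Limit on Improving Moment Substitution in Maximum Entropy Models with Offsets

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Jin and Jain (2010) learn from noisy pairwise constraints by substituting unbiased estimates of the clean moments into a generalized maximum entropy model. We ask how much better any other method can reproduce the model trained on clean constraints. We consider fixed, known, two-sided noise and allow each pair a prior log-odds, or offset. We prove that the worst-case error of substitution on $n$ pairs is at most $O(\ln^2 n)$ times the minimax error on $O(n)$ pairs. This holds for every differentiable convex slack penalty, every norm ball of features and every pseudometric loss, with constants independent of the dimension. We construct a penalty for which the factor $\ln^2 n$ is attained. Without offsets, the bound still holds if the competing method must also handle one additional kernel and further pairs that involve only this kernel. With neither, an example shows that the bound can fail by a power of $n$.

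## 1. Introduction

Pairwise constraints state whether two objects belong to the same class. When they are collected automatically, some are wrong. Yang et al. (2010) observed that a maximum entropy model uses the labels of the pairs only through a vector of moments, which can be estimated without bias from noisy labels. They solve the clean problem with this estimate in place of the true moments. We call this method **moment substitution**.

Their model penalizes violations of the moment constraints in an arbitrary norm, but their analysis covers the Euclidean norm. In that case, their Theorem 6 bounds the difference between the noisy and clean predictions by $O(m\kappa^2/(\gamma\sqrt n))$, for fixed noise and up to a logarithm. Here there are $n$ pairs and $m$ features bounded by $\kappa$, and $\gamma$ is the regularization parameter.

One might expect large improvements in general. The trained model is a nonlinear function of a high-dimensional vector, so unbiased moments give a biased model. In many estimation problems, removing such bias gains a power of $n$.

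We determine the largest possible gain, for fixed, known, two-sided noise and in the worst case over samples. For models with offsets, the minimax error on $O(n)$ pairs is at least $\Omega(1/\ln^2 n)$ times the error of substitution on $n$ pairs, whatever differentiable convex penalty is used. For one penalty, a bias-corrected method gains the full factor in the uniform prediction loss of Yang et al. The lower bound extends to their offset-free model if one kernel, and pairs that involve only that kernel, may be added. Some such allowance is necessary.

The main step is a theorem about arbitrary functions of the moments, which need not be smooth, convex, additive or continuous. Its proof transforms the correction noise into zero through a sequence of changes that a learner cannot detect.

Section 2 discusses earlier work. Section 3 states the lower bounds, Section 4 gives the two examples, and Section 5 concludes. All proofs are in the supplementary material after the references.

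## 2. Related Work

Our question comes from learning with label noise, and our tools come from functional estimation. We review the two areas in turn.

### 2.1. Learning from Noisy Labels and Constraints

Maximum entropy with a prior and a general convex penalty was developed by Altun & Smola (2006) and Dudík et al. (2007). The unbiased correction goes back to randomized response (Warner, 1965). After Yang et al. (2010), it was developed for general losses (Natarajan et al., 2013), for losses that depend on the labels through a mean (Patrini et al., 2016), and for indirect supervision (Raghunathan et al., 2016). Van Rooyen & Williamson (2018) give upper and lower bounds for learning under known corruptions. These studies mainly concern excess risk or asymptotic efficiency. We compare substitution with every other method of reproducing the clean model, uniformly over penalties and losses.

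### 2.2. Estimating Nonlinear Functionals

**Additive functionals** Logarithmic gains over plug-in estimates are known for norms (Lepski et al., 1999; Cai & Low, 2011) and for entropy and related quantities (Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016). The closest general results we know are those of Hao & Orlitsky (2019), who obtain logarithmic gains in sample size for Lipschitz additive properties, and Polyanskiy & Wu (2019), who characterize minimax rates for linear and separable functionals. Issartel (2026) gives lower bounds under local privacy, with applications to entropy and power sums.

**Smooth functionals** Under smoothness assumptions, bias correction can give polynomial gains, for example in Gaussian shift models (Koltchinskii & Zhilova, 2021). See Chang & Kuchibhotla (2026) for recent work in Banach spaces. This is compatible with our result, because our worst case ranges over the features, and hence over the directions in which the noise acts.

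We borrow two ideas from Lepski et al.: indistinguishable priors, and unbiased estimation of a truncated Fourier expansion. Our treatment of noisy counts resembles arguments in population recovery (Polyanskiy et al., 2017), and one step uses the bold play of Dubins & Savage (1965). The new ingredient is a short chain of priors that works for every function at once. We know of no earlier sharp comparison of plug-in and minimax risk without structural assumptions on the function.

## 3. Limits of Learning from Noisy Side Information

After fixing notation, we state a lower bound for arbitrary functions of the moments and then transfer it to the maximum entropy model.

### 3.1. Notations

Let $B\subset\mathbb R^m$ be the unit ball of a norm $\|\cdot\|_B$, and let $\sigma(z)=1/(1+e^{-z})$. A *sample* is a fixed list of pairs. Pair $i$ has a feature vector $k_i\in B$, an offset $o_i\in\mathbb R$ and a true label $y_i\in\{0,1\}$. Any features and labels can be realized by positive semi-definite kernels and two classes, using disjoint pairs and block-diagonal kernel matrices.

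A *penalty* is a finite, differentiable, convex function $\Phi$ on $\mathbb R^m$. The generalized maximum entropy model chooses probabilities $p_i$ to minimize

$$\sum_i \mathrm{KL}\big(p_i\,\|\,\sigma(o_i)\big)+\Phi\Big(\sum_i(y_i-p_i)k_i\Big).$$

Its dual minimizes $\sum_i[\ln(1+e^{o_i+\lambda^\top k_i})-y_i\lambda^\top k_i]+\Phi^*(\lambda)$. The conjugate $\Phi^*$ is superlinear and essentially strictly convex (Rockafellar, 1970). The dual therefore has a unique minimizer, characterized by

$$\lambda=\nabla\Phi\Big(\sum_i\big(y_i-\sigma(o_i+\lambda^\top k_i)\big)k_i\Big).\tag{1}$$

We call it the *clean solution*. The model of Yang et al. with a smooth norm $\|\cdot\|$ has zero offsets and

$$\Phi(s)=\frac1{2n\gamma}\Big(\min_{t\ge s}\|t\|^2+\min_{t\ge -s}\|t\|^2\Big),\tag{2}$$

where the inequalities are coordinatewise. For the Euclidean norm, this is $\|s\|_2^2/(2n\gamma)$.

**Assumption 1.** *(1.a) The observed labels $\widehat y_i$ are independent, and are correct with probability $c_+$ if $y_i=1$ and $c_-$ if $y_i=0$. (1.b) Both rates are known. (1.c) $c=c_++c_--1>0$ and $c_+,c_-<1$.*

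Moment substitution solves (1) with $y_i$ replaced by its unbiased estimate

$$\widetilde y_i=(\widehat y_i-1+c_-)/c.$$

A *learner* sees the features, offsets and observed labels, and may be randomized. Its loss is its distance from the clean solution in a pseudometric $\rho$, defined on any output space containing $\mathbb R^m$. The loss of Yang et al. is

$$\rho_\infty(\lambda,\lambda')=\sup_{k\in B}|\sigma(\lambda^\top k)-\sigma(\lambda'^\top k)|.$$

Distances between the learned kernels, or between clusterings computed deterministically from them, are also allowed.

Let $\mathsf{Sub}_n$ be the worst-case expected loss of substitution over samples of at most $n$ pairs. Let $\mathsf{Opt}_n$ be the infimum of this quantity over all learners. A superscript $0$ restricts the samples to zero offsets. The penalty stays fixed when we compare sample sizes; in (2), this keeps $n\gamma$ fixed. We put

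$$q=\lceil1/c\rceil,\qquad N=11qn,\qquad |s|=c\|s\|_B\quad(s\in\mathbb R^m).$$

Assumption 1 is in force throughout, and $n$ is sufficiently large. The constants $C$ and the threshold for $n$ depend only on the noise rates.

### 3.2. A Lower Bound for Arbitrary Functions of the Moments

Let $F$ map $\mathbb R^m$ to the output space, and fix a noise rate $\eta\in(0,1/2)$. An instance of the *moment problem* consists of a known vector $s$ with $|s|\le6n$, at most $2n$ known vectors $u_j$ with $|u_j|\le1$, and unknown bits $b_j$. The bits are observed after independent flips of probability $\eta$. The target is $F(s+\sum_jb_ju_j)$.

**Theorem 1.** *Let $F$ be arbitrary. Suppose some learner has expected loss at most $\epsilon$ on every instance of the moment problem. Then, for all $k_1,\dots,k_n\in B$ and $y\in\{0,1\}^n$,*

$$\mathrm E\,\rho\Big(F\big(\textstyle\sum_i\widetilde y_ik_i\big),F\big(\sum_iy_ik_i\big)\Big)\le C\epsilon\ln^2n.$$

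The two logarithms have different sources. The proof repeatedly replaces many small perturbations by fewer large ones, and passes through $O(\ln n)$ scales before none remains. At each scale, hiding the replacement takes $O(n\ln n)$ bits, and hence $O(\ln n)$ instances.

### 3.3. Application to the Generalized Maximum Entropy Model

Theorem 1 does not apply directly to (1), because adding pairs also changes the entropy term. We avoid this by adding pairs whose fitted probabilities are almost zero. Such pairs can be produced by an offset or by one additional kernel.

For the second option, put

$$D=\max\{k^\top\nabla\Phi(s):k\in B,\ \|s\|_B\le N\},\qquad M=D+\ln(4N).$$

Add one feature with values in $[-1,1]$, and use the penalty $\Phi(s)+t^2/(2\nu)$ for any fixed $0<\nu\le N/M$. Measure the loss $\rho$ on the original $m$ weights. Let $\mathsf{Opt}^+$ be the minimax risk over zero-offset samples with at most $10MN$ pairs, at most $N$ of which have $k_i\ne0$.

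**Theorem 2.** *For every dimension $m$, ball $B$, penalty $\Phi$ and pseudometric $\rho$,*

$$\text{(i)}\quad\mathsf{Sub}_n\le C\ln^2n\cdot\mathsf{Opt}_N,\qquad\qquad\text{(ii)}\quad\mathsf{Sub}^0_n\le C\ln^2n\cdot\mathsf{Opt}^+.$$

If $\Phi$ has the form (2), so does the extended penalty. Part (ii) then concerns only models of Yang et al. In this case $Nk^\top\nabla\Phi(s)\le\Phi(s+Nk)$ gives $D\le C\max_{k\in B}\|k\|^2/\gamma$. Thus $M=O(\ln n)$ for a fixed norm, ball and $\gamma$.

For the Euclidean penalty, the logarithms are unnecessary.

**Corollary 3.** *Let $\Phi(s)=\|s\|_2^2/(2n\gamma)$, $B=[-\kappa,\kappa]^m$ and $\rho=\rho_\infty$. With $r_n=\min\{1,m\kappa^2/(\gamma\sqrt n)\}$, we have $\mathsf{Sub}_n\le Cr_n$ and $\min\{\mathsf{Opt}_N,\mathsf{Opt}^+\}\ge r_n/C$.*

## 4. Examples

We show that Theorem 2(i) is sharp, and that the theorem needs either the offsets or the additional kernel.

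### 4.1. A Penalty with a Log-Squared Gain

Index the coordinates of $\mathbb R^{n+1}$ by $0,\dots,n$, and let $B$ be the $\ell_1$ ball. With $R=n^{1/12}$, define

$$g(\omega)=\frac{e^{-\omega}-e^{-R\omega}}{\omega^3},\qquad \phi(x)=\int_0^\infty(1-\cos\omega x)\,g(\omega)\,d\omega,$$

$$G(s)=s_0+n^{-1/3}\sum_{j\ge1}\phi(s_j).$$

Let $H(0)=0$ and $H'(z)=\min\{\max\{z,0\},n^{3/4}\}$.

**Theorem 4.** *The function $\Phi=n^{-5/4}H\circ G$ is a penalty. Under the loss $\rho_\infty$,*

$$\mathsf{Sub}^0_n\ge \frac{n^{-7/12}\ln n}{C},\qquad\qquad\mathsf{Opt}_N\le\frac{Cn^{-7/12}}{\ln n}.$$

Hence the largest ratio $\mathsf{Sub}_n/\mathsf{Opt}_N$ is $\Theta(\ln^2n)$, even for the uniform prediction loss. The penalty in this example depends on $n$ and is not of the form (2).

### 4.2. A Polynomial Gain without Offsets

Let $B$ be the Euclidean ball in $\mathbb R^n$, and use the Euclidean penalty with $\gamma=n^{-1/3}$. We measure the error in the truncated size of the weight vector:

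$$\ell(\lambda)=\min\{1,n^{1/3}\|\lambda\|_2^2\},\qquad\rho(\lambda,\lambda')=|\ell(\lambda)-\ell(\lambda')|.$$

**Proposition 5.** *For this model and loss, $\mathsf{Sub}^0_n\ge1/C$ and $\mathsf{Opt}^0_N\le Cn^{-1/6}$.*

Thus $\mathsf{Opt}^+$ cannot be replaced by $\mathsf{Opt}_N^0$ in Theorem 2(ii). Repeating a feature adds curvature to the objective, which damps the perturbations used in the lower bound.

## 5. Conclusions

For maximum entropy models with offsets and fixed, known, two-sided noise, the largest ratio between the error of substitution on $n$ pairs and the minimax error on $N=O(n)$ pairs is of order $\ln^2n$. The statement concerns the worst case over fixed samples, so larger gains remain possible on restricted classes of samples. We leave open the largest ratio for penalties of the form (2) under $\rho_\infty$, and the dependence on $c$ as $c\to0$.

## References

Altun, Y. and Smola, A. Unifying divergence minimization and statistical inference via convex duality. In *COLT*, 2006.

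Cai, T. and Low, M. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

Chang, W. and Kuchibhotla, A. K. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

Dubins, L. and Savage, L. *How to Gamble If You Must*. McGraw-Hill, 1965.

Dudík, M., Phillips, S., and Schapire, R. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.

Hao, Y. and Orlitsky, A. Data amplification: Instance-optimal property estimation. arXiv:1903.01432, 2019.

Issartel, Y. Functional estimation under local differential privacy: General lower bounds and applications to entropy and power sums. arXiv:2611.25063, 2026.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.

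Koltchinskii, V. and Zhilova, M. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2021.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

Natarajan, N., Dhillon, I., Ravikumar, P., and Tewari, A. Learning with noisy labels. In *NIPS*, 2013.

Patrini, G., Nielsen, F., Nock, R., and Carioni, M. Loss factorization, weakly supervised learning and label noise robustness. In *ICML*, 2016.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. Sample complexity of population recovery. In *COLT*, 2017.

Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

Raghunathan, A., Frostig, R., Duchi, J., and Liang, P. Estimation from indirect supervision with linear moments. In *ICML*, 2016.

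Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Valiant, G. and Valiant, P. The power of linear estimators. In *FOCS*, 2011.

van Rooyen, B. and Williamson, R. A theory of learning with corrupted labels. *JMLR*, 2018.

Warner, S. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.

Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

Yang, T., Jin, R., and Jain, A. K. Learning from noisy side information by generalized maximum entropy model. In *ICML*, 2010.

## Supplementary Material

### A. Proof of Theorem 1

A *block* with half-length $L$, direction $u$ and integer signal $x\in[-L,L]$ consists of $2L$ copies of $u$. A uniformly random set of $L+x$ of their bits equals one, and $-Lu$ is added to the known vector. The block therefore contributes $xu$ to the argument of $F$. By symmetry, the number of observed ones is sufficient for $x$.

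Let $\bar F$ be $F$ composed with the radial retraction onto $\{|s|\le5n\}$, and write $d(s,s')=\rho(\bar F(s),\bar F(s'))$.

**Lemma 6.** *For all $s,s'$, we have $d(s,s')\le C\epsilon(1+|s-s'|/\sqrt n)$ and $d(s,s')\le C\epsilon\sqrt n$.*

*Proof.* Take a block of half-length $n$. For $0\le x<n$, the observed counts for signals $x$ and $x+1$ differ in one Bernoulli summand. Both contain an independent $\mathrm{Bin}(n,1-\eta)$ summand, whose law is within $C/\sqrt n$ of its unit shift in total variation. Hence signals $0$ and $j$ give observations within total variation $1/2$, for some integer $j\ge\sqrt n/C$.

If $|s|\le5n$ and $|s'-s|\le j$, use the direction $(s'-s)/j$. Le Cam's two-point inequality gives $\rho(F(s),F(s'))\le4\epsilon$. Both claims follow by subdividing segments, since radial retraction is 2-Lipschitz. ∎

#### A.1. Undetectable Changes

Put $\Lambda=\lceil20\eta^{-1}\ln n\rceil$. For a signed measure $\tau$ on $\mathbb Z$, write $\widehat\tau(\omega)=\sum_x\tau(x)e^{\mathrm i\omega x}$. Call $\tau$ *$(w,L)$-hidden* if it has total mass zero, is supported on $[-L,L]$, and satisfies

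$$\|\tau\|_1\le w,\qquad|\widehat\tau(\omega)|\le wn^{-2}\quad\text{for }\omega^2\le\Lambda/(2L).$$

Using its positive and negative parts $\tau^\pm$, define the probability measures

$$\mu^\pm=\tau^\pm/w+\big(1-\|\tau\|_1/(2w)\big)\delta_0.$$

Then $\tau=w(\mu^+-\mu^-)$.

**Lemma 7.** *If $\tau$ is $(w,L)$-hidden, blocks of half-length $L$ with signal laws $\mu^+$ and $\mu^-$ give observations within total variation $3L/n^2$.*

*Proof.* For $|\omega|\le\pi$, let $f_1=\eta+(1-\eta)e^{\mathrm i\omega}$ and $f_0=1-\eta+\eta e^{\mathrm i\omega}$. These equal

$$e^{\mathrm i\omega/2}\big(\cos(\omega/2)\pm\mathrm i(1-2\eta)\sin(\omega/2)\big).$$

Hence $f_1/f_0=e^{\mathrm i\vartheta}$ with $|\vartheta|\le|\omega|$, and

$$|f_0f_1|=1-4\eta(1-\eta)\sin^2(\omega/2)\le e^{-\eta\omega^2/5}.$$

The characteristic functions of the two counts differ by $(f_0f_1)^L\widehat\tau(\vartheta)/w$. This has modulus at most $n^{-2}$ when $\omega^2\le\Lambda/(2L)$, and at most $e^{-\eta\Lambda/10}\le n^{-2}$ otherwise. Apply Fourier inversion to each of the $2L+1$ possible counts. ∎

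Fix $|s|\le2n$ and vectors $u_1,\dots,u_r$ with $r\le n$ and $|u_i|\le1$. For a law $\pi$ on $\mathbb Z$, define

$$\mathcal E(\pi)=\mathrm E\,d\Big(s,s+\sum_iX_iu_i\Big),\qquad X_i\text{ i.i.d. with law }\pi.$$

**Lemma 8.** *Let $\pi,\pi'$ have second moments at most $1/2$. Suppose $\pi'-\pi$ is a countable sum of $(w_\alpha,L_\alpha)$-hidden measures such that $\sum_\alpha w_\alpha\mu_\alpha^-\le\pi$ and $\sum_\alpha w_\alpha L_\alpha\le\Lambda$. Then*

$$|\mathcal E(\pi)-\mathcal E(\pi')|\le C\epsilon(1+r\Lambda/n).$$

*Proof.* Independently give each index type $\alpha$ with probability $w_\alpha$, and call it idle otherwise. For type $\alpha$, draw $X_i\sim\mu_\alpha^-$ and $X'_i\sim\mu_\alpha^+$ independently, and set $L_i=L_\alpha$. For an idle index, set $L_i=0$ and draw $X_i=X_i'$ from the normalization of $\pi-\sum_\alpha w_\alpha\mu^-_\alpha$. Then $X_i\sim\pi$ and $X'_i\sim\pi'$.

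Let $p$ be the conditional probability, given the types, that $\sum_i(|X_i|+|X_i'|)>2n$. This sum has mean at most $n$ and variance at most $2n$, so $\mathrm Ep\le2/n$. The event $p>n^{-1/2}$ thus has probability at most $2n^{-1/2}$, and contributes at most $C\epsilon$ by Lemma 6. Fix types with $p\le n^{-1/2}$. We replace $X_i$ by $X_i'$ in stages.

First replace the indices with $L_i>n$. By Lemma 6, this changes the distance by at most

$$C\epsilon\sum_{i:L_i>n}\Big(1+\frac{|X_i-X_i'|}{\sqrt n}\Big)\le\frac{C\epsilon}n\sum_i(L_i+X_i^2+X_i'^2).$$

Next, pack the other non-idle indices greedily into at most $1+2\sum_iL_i/n$ batches, each of total half-length at most $n$. Replace one batch at a time.

For a given batch, let $\bar s$ be $s$ plus the current contributions of all other indices. Given the types, $\bar s$ is independent of the batch, and $|\bar s|\le4n$ with probability at least $1-p$. Fix such a value of $\bar s$, and represent the batch by blocks. This is an instance of the moment problem, and the argument of $F$ has norm at most $5n$.

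The distance of the learner's output from $F(s)$, truncated at $\sup d$, estimates $d(s,\cdot)$ at this argument with expected error at most $\epsilon$. By Lemma 7, the observations before and after replacement are within total variation $3/n$. The batch therefore changes the expected distance by at most

$$2\epsilon+C\epsilon\sqrt n\,(3/n+p)\le C\epsilon.$$

Sum over the batches and average over the types, using $\mathrm E\sum_iL_i\le r\Lambda$. ∎

#### A.2. Moving Variance to Larger Scales

Let $\Delta_a=\delta_a-2\delta_0+\delta_{-a}$. With $*$ denoting convolution,

$$\frac{\Delta_{2a}}{(2a)^2}-\frac{\Delta_a}{a^2}=\frac{\Delta_a*\Delta_a}{4a^2}.\tag{3}$$

The left side moves variance from jumps of size $a$ to jumps of size $2a$. We decompose the right side into hidden measures.

**Lemma 9.** *There are an absolute constant $C_1\ge1$ and even measures $\tau_l$, $l\ge0$, such that $\Delta_1*\Delta_1=\sum_l\tau_l$ and*

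$$\sum_x(1+4^{-l}x^2)|\tau_l(x)|\le C_116^{-l}.\tag{4}$$

*For every positive integer $a$, the image $\tau_{l,a}$ of $\tau_l$ under $x\mapsto ax$ is $(C_116^{-l},\,2a^24^l\Lambda)$-hidden.*

*Proof.* Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\varphi$ be its inverse Fourier transform, which is a Schwartz function. Put

$$f(t)=\varphi(t)e^{-t^2/(2\Lambda)},\qquad P_l(x)=2^{-l}f(2^{-l}x).$$

Let $Q_l$ be $P_l$ restricted to $|x|\le4^l\Lambda$, let $Q_{-1}=\delta_0$, and set

$$\tau_l=\Delta_1*\Delta_1*(Q_{l-1}-Q_l).$$

This measure is even, has mass zero, and is supported on $|x|\le2\cdot4^l\Lambda$.

We have $|f^{(4)}(t)|\le C(1+|t|)^{-4}$, uniformly in $\Lambda\ge1$. By the mean value theorem for differences, $(\Delta_1*\Delta_1*P_l)(x)=2^{-5l}f^{(4)}(t)$ for some $t$ with $|t-2^{-l}x|\le2$. Its weighted norm in (4) is therefore at most $C16^{-l}$. The same norm of $P_l-Q_l$ is at most $Ce^{-4^l\Lambda/2}$, and convolution with $\Delta_1*\Delta_1$ increases it by at most a constant factor. This proves (4), and shows that $\sum_l\tau_l$ telescopes to $\Delta_1*\Delta_1$.

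The sequence $2^{-l}\varphi(2^{-l}x)$ has Fourier transform $\chi(2^l\omega)$ on $[-\pi,\pi]$. The Gaussian factor averages this periodic function over a normal shift of standard deviation $2^{-l}\Lambda^{-1/2}$. For $|\omega|\le2^{-l-1}$, it follows that

$$|1-\widehat Q_l(\omega)|\le2e^{-\Lambda/8}+Ce^{-\Lambda/2}\le Cn^{-5}.$$

The same bound holds for $Q_{l-1}$. Since $|\widehat\Delta_1(\omega)|^2\le\omega^4$, we get $|\widehat\tau_l(\omega)|\le16^{-l}n^{-2}$ on this interval. Finally, $\widehat\tau_{l,a}(\omega)=\widehat\tau_l(a\omega)$, which gives the last claim. ∎

A change of law is possible only if the mass it removes is present. We now construct laws that keep enough mass available at every step.

For measures on the positive integers, write $(v\star v')(z)=\sum_{ab=z}v(a)v'(b)$. Put

$$h=\frac1{4C_1},\qquad\psi(x)=hx^2\sum_l|\tau_l(x)|\quad(x\ge1).$$

By (4), $\|\psi\|_1\le1/2$. Call $v\ge0$ *admissible* if $\|v\|_1\le1/4$ and $\psi\star v\le2v$. For such $v$,

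$$\pi_v=\delta_0+\sum_{a\ge1}v(a)\Delta_a/a^2$$

is a probability law with $\pi_v(0)\ge1/2$ and second moment $2\|v\|_1\le1/2$.

**Lemma 10.** *If $v$ is admissible, then $\mathcal E(\pi_v)\le C\epsilon(1+r\Lambda/n)\ln n$.*

*Proof.* Let $v'=((1-h)\delta_1+h\delta_2)\star v$. It is admissible because $\star$ is commutative and associative. By (3) and Lemma 9,

$$\pi_{v'}-\pi_v=\sum_{a,l}\frac{hv(a)}{4a^2}\tau_{l,a}.$$

Each nonzero term is hidden, with $w_{a,l}=v(a)/(16^{l+1}a^2)$ and $L_{a,l}=2a^24^l\Lambda$. Thus $\sum w_{a,l}L_{a,l}\le\Lambda$.

It remains to check that the removed mass is present. At zero, it is at most $\sum w_{a,l}\le1/2\le\pi_v(0)$. At $z\ne0$, it is at most

$$\sum_{a\mid z}\frac{hv(a)}{4a^2}\sum_l|\tau_l(z/a)|=\frac{(\psi\star v)(|z|)}{4z^2}\le\pi_v(z).$$

So Lemma 8 applies.

The step from $v$ to $v'$ multiplies $\Pr(X_i\ne0)=2\sum_av(a)/a^2$ by $1-3h/4$. After $O(\ln n)$ steps, this probability is at most $n^{-2}$. Then $\mathcal E\le C\epsilon/\sqrt n$ by Lemma 6. Adding the costs of the steps proves the claim. ∎

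#### A.3. Recovering the Correction Noise

Let $\pi^\circ$ give probability $1/32$ to each of $\pm1$ and the rest to zero.

**Lemma 11.** *If $|s|\le n$, then $\mathcal E(\pi^\circ)\le C\epsilon(1+r\Lambda/n)\ln n$.*

*Proof.* Let $v_0=\frac1{32}\sum_{j\ge0}\psi^{\star j}$, where $\psi^{\star0}=\delta_1$. Then $\|v_0\|_1\le1/16$, $\psi\star v_0\le v_0$ and $v_0\ge\delta_1/32$. Hence $v_1=v_0+\delta_1/32$ and $v_2=\frac{16}{15}v_0$ are admissible, and

$$\pi_{v_1}=\tfrac1{32}(\delta_1+\delta_{-1})+\tfrac{15}{16}\pi_{v_2}.$$

Mark each index with probability $1/16$. Add $\pm u_i$ with a fair sign for each marked index, obtaining $s_1$ with $|s_1|\le2n$. Then add $X_iu_i$ with $X_i\sim\pi_{v_2}$ for each unmarked index, obtaining $s_2$.

We have $\mathcal E(\pi^\circ)=\mathrm E\,d(s,s_1)\le\mathrm E\,d(s,s_2)+\mathrm E\,d(s_1,s_2)$. Lemma 10 with $v_1$ bounds the first term. Conditionally on the marks and signs, Lemma 10 with $v_2$ bounds the second. ∎

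*Proof of Theorem 1.* The two possible values of $\widetilde y_i$ are the endpoints of

$$I=[-(1-c_-)/c,\ c_-/c],\qquad[0,1]\subset I\subset[-1/c,1/c].$$

Start independent walks at $z_i=y_i$. In each round, add $X_ig_i$ to $z_i$, where $X_i\sim\pi^\circ$ and $g_i$ is the distance from $z_i$ to the nearer endpoint. Each walk is a bounded martingale, and is absorbed at an endpoint with probability at least $1/32$ per round. Its final value has mean $y_i$, and therefore has the law of $\widetilde y_i$.

Throughout, $s=\sum_iz_ik_i$ satisfies $|s|\le n$, and $u_i=g_ik_i$ satisfies $|u_i|\le1$. Apply Lemma 11 to the unabsorbed indices in each round, conditionally on the past. Their expected number in round $t$ is at most $n(31/32)^t$. After $T=O(\ln n)$ rounds, all walks are absorbed except with probability $1/n$. The expected distance between the initial and final sums is thus at most

$$C\epsilon\ln n\sum_{t<T}\big(1+\Lambda(31/32)^t\big)+C\epsilon/\sqrt n\le C\epsilon\ln^2n.$$

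At both sums, $\bar F=F$. ∎

### B. Proofs of Theorem 2 and Corollary 3

Fix a sample $\mathcal P$ of at most $n$ pairs, with zero offsets in case (ii). Let $F(s)$ be the unique solution of

$$\lambda=\nabla\Phi\Big(s-\sum_{i\in\mathcal P}\sigma(o_i+\lambda^\top k_i)k_i\Big).$$

The clean and substituted solutions are $F(\sum_iy_ik_i)$ and $F(\sum_i\widetilde y_ik_i)$. Take a learner with worst-case risk $\epsilon$ in the problem defining $\mathsf{Opt}_N$ or $\mathsf{Opt}^+$. By Theorem 1, it suffices to solve the moment problem for $F$ with risk $C\epsilon$, for some $\eta$ depending only on $c_\pm$.

**Auxiliary pairs** Set all labels of $\mathcal P$ to zero, and append at most $N-n$ auxiliary pairs with features $u_j\in B$ and labels $b_j$. In case (i), give them offset $-M$ and put $\theta=M$.

In case (ii), let the additional feature be $-1$ on the auxiliary pairs and $0$ on $\mathcal P$. Also append $\lceil8MN\rceil$ pairs with $k=0$, additional feature $1/M$ and label one. For any fixed $\lambda$, the optimal weight $\theta$ of the additional feature solves

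$$\frac{\lceil8MN\rceil}{M}\sigma(-\theta/M)=\nu\theta+\sum_j\big(b_j-\sigma(\lambda^\top u_j-\theta)\big).$$

It is unique and continuous in the $u_j$. If $\theta\le M$, the left side is at least $8N\sigma(-1)>2N$ and the right side is at most $2N$. Hence $\theta>M$.

In both cases, define $e(\lambda)=\sum_j\sigma(\lambda^\top u_j-\theta)u_j$. By (1), $\lambda$ gives the original $m$ weights of the clean solution of the enlarged sample exactly when

$$\lambda=F\Big(\sum_jb_ju_j-e(\lambda)\Big).\tag{5}$$

If $\lambda=\nabla\Phi(t)$ with $\|t\|_B\le N$, then $\|e(\lambda)\|_B\le Ne^{D-M}=1/4$. This applies to that clean solution. It also applies to $F(s)$ whenever $\|s\|_B\le N-n$.

**Small changes of the moment** We claim that

$$\rho(F(s),F(s'))\le\frac{2\epsilon}{1-c}\qquad\text{if }\|s\|_B\le8qn\text{ and }\|s'-s\|_B\le1/4.\tag{6}$$

Use $J=9qn$ auxiliary pairs with feature $u$ and label one, and one more with feature $u'$ and label $b$. Let $e_0$ be $e(F(s))$ when $b=0$, and let $e_1$ be $e(F(s'))$ when $b=1$. The continuous map

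$$(u,u')\mapsto\big((s+e_0)/J,\ s'-s+e_1-e_0\big)$$

sends $B\times B$ into itself, so it has a fixed point by Brouwer's theorem. At this point, (5) shows that the clean solutions for $b=0$ and $b=1$ are $F(s)$ and $F(s')$. The two samples differ in one label, so their observations are at total variation distance $c$. The two-point inequality gives (6).

**Simulation** Given an instance of the moment problem, represent $s$ by $6qn$ auxiliary pairs with feature $s/(6qn)$ and label one. Represent each $(u_j,b_j)$ by $q$ auxiliary pairs with feature $u_j/q$ and label $b_j$. By (5) and (6), the clean solution is within $C\epsilon$ of the target.

We must also generate the observed labels. Let $P_b$ be the law of $q$ noisy copies of a label $b$. Both $P_0$ and $P_1$ have full support by (1.c). For small enough $\eta$,

$$T_b=\frac{(1-\eta)P_b-\eta P_{1-b}}{1-2\eta}$$

is therefore a probability law, and $P_b=(1-\eta)T_b+\eta T_{1-b}$. On observing the flipped bit $b'$, draw the $q$ labels from $T_{b'}$. All other true labels are known, so their noisy versions can be generated directly. Running the learner now solves the moment problem with risk $C\epsilon$, which proves Theorem 2. ∎

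*Proof of Corollary 3.* The dual objective is $n\gamma$-strongly convex. Substitution thus changes $\lambda$ by at most $\|\sum_i(\widetilde y_i-y_i)k_i\|_2/(n\gamma)$, which has expectation at most $C\kappa\sqrt{m}/(\gamma\sqrt n)$. Since $\|k\|_2\le\kappa\sqrt m$ on $B$, the upper bound follows.

For the lower bound, use the reduction above with $\mathcal P$ empty, so that $F(s)=s/(n\gamma)$. Apply Lemma 6 to $s=0$ and $s'=\sqrt n\,\kappa\mathbf 1$, and evaluate the predictions at $k=\kappa\mathbf 1$. This gives $\sigma(m\kappa^2/(\gamma\sqrt n))-1/2\le C\epsilon$. ∎

### C. Proof of Theorem 4

Differentiating under the integral gives

$$\phi''(x)=\frac12\ln\frac{x^2+R^2}{x^2+1}\ge0,\qquad|\phi'(x)|\le\int_0^\infty\phi''=\frac\pi2(R-1)\le2R.$$

Thus $G$ is convex, $|\partial_jG|\le2n^{-1/4}$ for $j\ge1$, and $G$ is 1-Lipschitz in $\ell_1$. Since $H$ is convex, nondecreasing and differentiable, $\Phi$ is a penalty.

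Write $\beta=n^{-5/4}$. Every gradient $\lambda$ of $\Phi$ has $\|\lambda\|_\infty\le n^{-1/2}$. On such vectors, $\rho_\infty$ is comparable to the $\ell_\infty$ distance. For a sample of at most $N$ pairs, the argument of $\nabla\Phi$ in (1) is within $N/\sqrt n$ in $\ell_1$ of

$$S=\sum_i(y_i-\sigma(o_i))k_i.$$

Consequently,

$$\big\|\lambda-\beta H'(G(S))\,\mathbf e_0\big\|_\infty\le C\beta\sqrt n,\tag{7}$$

where $\mathbf e_j$ is the $j$th coordinate vector. The same holds for substitution, with $\widetilde S$ defined from $\widetilde y$.

**Error of substitution** Take $k_i=\mathbf e_i$, $y_i=1$ and $o_i=0$ for $i=1,\dots,n$. Both $G(S)$ and $G(\widetilde S)$ lie in $[0,Cn^{2/3}\ln n]$, where $H'$ is the identity. On the bounded interval $I-1/2$, we have $\phi''\ge\frac1{12}\ln n-C$. Each $\widetilde y_i$ has mean one and variance $c_+(1-c_+)/c^2>0$. Taylor's theorem therefore gives

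$$\mathrm EG(\widetilde S)-G(S)\ge n^{2/3}\ln n/C.$$

Together with (7), this proves the first inequality.

**A better learner** Consider any sample of at most $N$ pairs. For $j\ge1$, put $V_j=\sum_ik_{ij}^2$, so that $\sum_jV_j\le N$. If $V_j=0$, then $\phi(S_j)=0$, and we set $\widehat\phi_j=0$. Otherwise, define $W_j=c\sqrt{\ln n/(6V_j)}$, which exceeds $n^{-2}$, and

$$Z_j(\omega)=\prod_ie^{-\mathrm i\omega\sigma(o_i)k_{ij}}\big(1+\widetilde y_i(e^{\mathrm i\omega k_{ij}}-1)\big),$$

$$\widehat\phi_j=\int_{n^{-2}}^{W_j}\big(1-\operatorname{Re}Z_j(\omega)\big)g(\omega)\,d\omega.$$

The true labels are binary and the $\widetilde y_i$ are independent, so $\mathrm EZ_j(\omega)=e^{\mathrm i\omega S_j}$. The bias thus comes only from the omitted frequencies. Using $g(\omega)\le\min\{\omega^{-3},R\omega^{-2}\}$ and $\|S\|_1\le N$, we obtain

$$\sum_j|\mathrm E\widehat\phi_j-\phi(S_j)|\le\sum_j\Big(\frac{6V_j}{c^2\ln n}+\frac{RS_j^2}{n^2}\Big)\le\frac{Cn}{\ln n}.$$

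The $i$th factor of $Z_j$ has squared modulus

$$1+2\widetilde y_i(\widetilde y_i-1)(1-\cos\omega k_{ij})\le1+\omega^2k_{ij}^2/c^2.$$

For $\omega\le W_j$, any subproduct therefore has modulus at most $n^{1/12}$. Changing $\widehat y_i$ changes $\sum_j\widehat\phi_j$ by at most

$$\frac{n^{1/12}\|k_i\|_1}{c}\int_{n^{-2}}^\infty\omega g(\omega)\,d\omega\le Cn^{1/6}\ln n.$$

By the Efron–Stein inequality, this sum has standard deviation at most $Cn^{2/3}\ln n$. Also $\mathrm E|\widetilde S_0-S_0|\le C\sqrt n$. Hence $\widehat G=\widetilde S_0+n^{-1/3}\sum_j\widehat\phi_j$ satisfies

$$\mathrm E|\widehat G-G(S)|\le Cn^{2/3}/\ln n.$$

Output $\beta H'(\widehat G)\mathbf e_0$. Since $H'$ is 1-Lipschitz, (7) gives the second inequality. ∎

### D. Proof of Proposition 5

Put $a=n\gamma=n^{2/3}$ and $r=n^{-1/6}$.

**Error of substitution** Take $k_i=\mathbf e_i$ and $y_i=1$ for $i=1,\dots,n$. By (1), substitution gives $a\lambda_i=\widetilde y_i-1/2+O(1/a)$. Its value of $\ell$ converges in probability to $\min\{1,1/4+\operatorname{Var}\widetilde y_1\}$, whereas the clean value converges to $1/4$. Hence $\mathsf{Sub}^0_n\ge1/C$.

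**Linearization** For a zero-offset sample of at most $N$ pairs, let $K$ have rows $k_i^\top$. Put $x_i=y_i-1/2$ and $A=(a\,\mathrm{Id}+K^\top K/4)^{-1}K^\top$. The singular value decomposition gives

$$\|A\|_{\mathrm{op}}\le a^{-1/2}=r^2,\qquad\|A\|_F\le\sqrt N/a\le Cr.$$

Equation (1) is equivalent to $\lambda=Ax+A\xi(K\lambda)$, where $\xi(z)=1/2+z/4-\sigma(z)$ acts coordinatewise. Since $|\xi(z)|\le|z|^3$, the last term has norm at most $Cr^2\sqrt N\,r^3\le Cr^2$ whenever $\|\lambda\|_2\le2r$.

If $\|Ax\|_2\le r$, Brouwer's theorem and uniqueness place the clean solution in the ball of radius $2r$. So $\|\lambda-Ax\|_2\le Cr^2$ if either $\lambda$ or $Ax$ has norm at most $r$. Otherwise, both have $\ell=1$. As $\ell$ is $(2/r)$-Lipschitz, we get $|\ell(\lambda)-\ell(Ax)|\le Cr$ in all cases.

**A better learner** With $Q=A^\top A$, define

$$U=\frac14\operatorname{tr}Q+\sum_{i\ne j}Q_{ij}(\widetilde y_i-1/2)(\widetilde y_j-1/2).$$

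Then $\mathrm EU=\|Ax\|_2^2$. Expanding in the independent, bounded errors $\widetilde y_i-y_i$ gives

$$\operatorname{Var}U\le C(\|Q\|_F^2+\|Qx\|_2^2)\le C(r^6+r^4\|Ax\|_2^2).$$

Output a vector whose value of $\ell$ is $U/r^2$ clipped to $[0,1]$. If $\|Ax\|_2^2\le2r^2$, this estimates $\ell(Ax)$ with expected error at most $Cr$. Otherwise, $\ell(Ax)=1$, and Chebyshev's inequality gives $\Pr(U<r^2)\le Cr^2$. Hence $\mathsf{Opt}_N^0\le Cr$. ∎
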